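# Lower Bounds for Formation Path Following of Underactuated USVs in Currents Faster Than the Surge Reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies two underactuated unmanned surface vessels (USVs) that are to follow a curved path at a constant surge speed $u_d$ over ground, in a constant current of speed $V$. The hulls have damped sway and more inertia in sway than in surge. We give an explicit current threshold above which every sufficiently gentle convex U-turn through the downstream direction forces a cross-track or surge error of order at least $1/\bar r$, where $\bar r$ is the yaw rate limit. The bound holds for every controller that keeps the sway within a given bound, and its order is attained.

For diagonal hulls the threshold is $V=u_d$ and is sharp. Above it, the barycenter of two such vessels can still follow any sufficiently gentle path exactly, if the formation task is dropped. For diagonal hulls and $V$ slightly above $u_d$, we also show that one vessel can stay on a circle only if the curvature is *large* enough. The minimum curvature is asymptotic to an explicit multiple of $\sqrt{V/u_d-1}$.

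## I. INTRODUCTION

Survey and sweeping missions are often specified by a speed over ground, which satellite navigation measures directly. In rivers and tidal straits this speed may be lower than the current, even when the vessels have ample thrust. It is then important to know whether the usual path following guarantees remain valid.

Curved path following for a single underactuated vessel is treated in [2], [3], where an upper bound on the curvature keeps the sway bounded. The line-of-sight (LOS) design in [3] prescribes the surge speed through the water and requires it to dominate the current. It also assumes that the yaw rate enters the heading error dynamics with a positive coefficient [3, Condition 1]. Other designs control a different point, such as the hand position [6] or the zero-sideslip point [7].

For two vessels, Eek, Pettersen, Ruud and Krogstad [1] combine LOS guidance of the barycenter with null-space-based behavioral control. They work with absolute velocities, so the surge speed is prescribed over ground. Their stability theorem allows any bounded current, provided that the curvature is small and the lookahead distance is large. The method is extended to underwater fleets in [4], [5].

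This paper asks how far the objective of [1] can be met by any controller. There are four results.

1. Above an explicit current $V_*$, a gentle convex U-turn through the downstream direction forces an error of order at least $1/\bar r$ at bounded sway (Theorem 1). The same obstruction shows that [1, Theorem 1] needs a further hypothesis on the current (Corollary 1).
2. This order is attained. For diagonal hulls $V_*=u_d$, and gentle paths can be followed exactly when $V<u_d$ (Theorem 2).
3. For diagonal hulls and any $V>u_d$, the barycenter task alone can be solved exactly on gentle paths. The vessels swing their bows across the current one after the other (Theorem 3).
4. For diagonal hulls and $V\downarrow u_d$, we find the minimum curvature of a followable circle, including the leading constant (Theorem 4).

The curvature conditions in [1]–[4] are upper bounds, and we know of no earlier result that bounds the curvature from below. The obstruction is an impasse point in the sense of [8], located where the coefficient in [3, Condition 1] vanishes. The work here is to show that no controller can steer around these points. Steering a centroid through heading differences is an idea from constant-speed collective motion [9].

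Sections II and III give the model and the objectives. Section IV proves the lower bound, Section V gives the constructions, and Section VI treats circles. Section VII concludes, and the lemmas are proved in Appendix B.

## II. VESSEL MODEL

### A. The Vessel Model

Each vessel has position $\mathbf p=[x,y]^T$, heading $\psi$ and body-fixed velocity $\boldsymbol\nu=[u,v,r]^T$ over ground. Its velocity through the water is $\boldsymbol\nu_r=[u_r,w,r]^T$. We use the maneuvering model of [1], [10],

$$\mathbf M_{RB}\dot{\boldsymbol\nu}+\mathbf C_{RB}(\boldsymbol\nu)\boldsymbol\nu+\mathbf M_A\dot{\boldsymbol\nu}_r+\mathbf C_A(\boldsymbol\nu_r)\boldsymbol\nu_r+\mathbf D(\boldsymbol\nu_r)\boldsymbol\nu_r=\boldsymbol\tau, \tag{1}$$

with linear sway and yaw damping. The entries of $\mathbf M=\mathbf M_{RB}+\mathbf M_A$ and $\mathbf D$ are $m_{ij}$ and $d_{ij}$.

**Assumption 1.** The current is constant and irrotational, has speed $V$, and points along the inertial $x$-axis.

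**Assumption 2.** The vessels are identical and port-starboard symmetric, with $m_{22}>m_{11}$. The body origin is placed where the actuators give no sway acceleration.

### B. Vessel Model in Component Form

We have $u_r=u-V\cos\psi$ and $w=v+V\sin\psi$. The unactuated equations are

$$\dot x=u\cos\psi-v\sin\psi,\qquad \dot y=u\sin\psi+v\cos\psi,\qquad \dot\psi=r, \tag{2a}$$

$$\dot v=(au_r+b-u)\,r+Y(u_r)\,w. \tag{2b}$$

The constants $a>0$, $b$ and the affine function $Y$ are derived in Appendix A. The surge reference $u_d>0$ is constant, and $\tilde u\triangleq u-u_d$.

**Assumption 3.** $Y(u_r)\le -Y_{\min}<0$ for $|u_r-u_d|\le V$, and $au_d+b>0$.

The last inequality is [3, Condition 1] in still water. A hull is called *diagonal* if $m_{23}=d_{23}=d_{32}=0$ and $d_{22}>0$. In that case

$$b=0,\qquad a=1-m,\qquad m\triangleq m_{11}/m_{22},\qquad Y\equiv-Y_{\min}=-d_{22}/m_{22},$$

and Assumption 3 holds for every $V$.

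A *motion* is a solution of (2) with continuous $u$ and $r$. Every controller produces a motion. Conversely, every smooth motion is produced by some input, since surge and yaw are actuated. Reflection in the $x$-axis maps motions to motions.

### C. Two Identities

Define

$$\bar X\triangleq(a-1)u_d+b,\qquad z\triangleq v-\bar X\psi+aV\sin\psi. \tag{3}$$

Then (2b) is equivalent to

$$\dot z=Y(u_r)\,w+(a-1)\tilde u\,r. \tag{4}$$

Let $\beta\triangleq\arctan(v/u_d)$, $\chi\triangleq\psi+\beta$ and $U\triangleq\sqrt{u_d^2+v^2}$. When $u\equiv u_d$, the quantities $\chi$ and $U$ are the course and the total speed, and differentiating $\chi$ gives

$$C\,r=U^2\dot\chi-u_dY(u_r)\,w,\qquad C\triangleq v^2+u_d(au_r+b). \tag{5}$$

### D. Steady Headings

When $u=u_d$ and $w=0$, the course equals

$$\chi_s(\psi)\triangleq\psi-\arctan(V\sin\psi/u_d). \tag{6}$$

Suppose that $V>u_d$, and let $\psi_0\triangleq\arccos(u_d/V)$. The three headings $-\psi_0$, $0$ and $\psi_0$ then all give the downstream course $0$.

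The derivative $\chi_s'$ has the sign of $V^2\sin^2\psi+u_du_r$, which is positive on $[\psi_0-2\pi,-\psi_0]$. This branch of $\chi_s$ therefore has a smooth inverse $\Psi$ on a neighborhood of $[-2\pi,0]$, with $\Psi(-\pi)=-\pi$ and $\Psi(0)=-\psi_0$.

## III. CONTROL OBJECTIVES

A path is a smooth curve $\mathbf p_p(\theta)$ with arc length $\theta$, tangent angle $\gamma_p$, curvature $\kappa=\gamma_p'$ and normal $\mathbf N=[-\sin\gamma_p,\cos\gamma_p]^T$. In [1], the barycenter $(\mathbf p_1+\mathbf p_2)/2$ is to follow the path while the vessels sail abreast at offsets $\pm d$. Each vessel must therefore follow a lane $\mathbf p_p\pm d\mathbf N$. For $|\kappa|d<1$, the lanes have the same tangent angle as the path, and curvature $\kappa/(1\mp\kappa d)$.

A *downstream turn* is a path or lane with $\theta\in[0,L]$ and $\kappa\ge0$, whose tangent angle goes from $-\pi/2$ to $\pi/2$. An example is the U-turn between two survey legs that run across the current.

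A motion *passes through* the turn if $\mathbf p=\mathbf p_p(\theta)+e\,\mathbf N(\theta)$ for $C^1$ functions $e(t)$ and $\theta(t)\in[0,L]$, with $\theta$ going from $0$ to $L$. Its error is

$$E\triangleq\max_t\,\max\{|e(t)|,\ |\tilde u(t)|/Y_{\min}\}. \tag{7}$$

The distance from a vessel to its lane is at most the sum of the barycenter and formation errors of [1]. A lower bound on $E$ thus limits the joint accuracy of the barycenter, formation and speed objectives.

All lemmas and proofs use units in which $u_d=Y_{\min}=1$. The letter $K$ denotes positive constants that may change from line to line. Constants may depend on the hull, $u_d$, $V$ and the sway bound in force, except that $V$ varies in Section VI.

## IV. LOWER BOUND ANALYSIS

Define the current threshold

$$V_*\triangleq\begin{cases}(u_d+b/a)^2/u_d,& b\ge0,\\[2pt] \sqrt{u_d^2-u_db},& b\le0.\end{cases} \tag{8}$$

Note that $V_*\ge u_d$, with equality when $b=0$.

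**Lemma 1 (Bounded Sway).** Let $k>0$ satisfy $k|\bar X|<1$. Consider one or two motions with $u_i\equiv1$, and a $C^1$ function $\gamma(t)$ such that

$$|\psi_i-\gamma|\le\pi/2,\qquad |\dot\gamma|\le k\,(1+\max\nolimits_i|v_i|).$$

Then the $v_i$ are bounded in terms of $k$ and their initial values. They are ultimately bounded in terms of $k$ alone.

*Proof:* See Appendix B.1. ∎

**Lemma 2 (No Slow Course Change).** Let $V>V_*$ and $\bar v>0$. There is $\delta>0$ such that no motion satisfies

$$|v|\le\bar v,\quad |\tilde u|\le\delta,\quad |\tilde ur|\le\delta,\quad |\chi-\gamma|\le\delta,\quad 0\le\dot\gamma\le\delta \tag{9}$$

on an interval on which the $C^1$ function $\gamma(t)$ goes from $-\pi/2$ to $\pi/2$.

*Proof:* See Appendix B.2. ∎

**Theorem 1.** Let Assumptions 1–3 hold, and let $V>V_*$ and $\bar v>0$. There are $\kappa_0,c>0$ with the following property. For every $\bar r\ge Y_{\min}$, every motion with $|v|\le\bar v$ and $|r|\le\bar r$ that passes through a downstream turn of curvature at most $\kappa_0$ satisfies

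$$E\ \ge\ c\,u_d/\bar r .$$

*Proof:* Take $c\le1$ and $\kappa_0\le1/2$, and suppose that $E<c/\bar r$. Then $|e|$, $|\tilde u|$ and $|\tilde ur|$ are at most $c$. With $\gamma=\gamma_p(\theta)$, equation (2a) gives

$$\begin{aligned}\dot e&=U\sin(\chi-\gamma)+\tilde u\sin(\psi-\gamma),\\ (1-\kappa e)\dot\theta&=U\cos(\chi-\gamma)+\tilde u\cos(\psi-\gamma).\end{aligned} \tag{10}$$

Hence $|\dot\theta|\le K$ and $|\dot\gamma|\le K\kappa_0$, so the passage lasts at least one time unit when $\kappa_0$ is small. By (2b), $|\dot v|\le K\bar r$. The derivative of $U\sin(\chi-\gamma)$ is therefore bounded by $K\bar r$.

We now use Landau's interpolation argument. Every instant lies in a subinterval of length $T=\sqrt c/\bar r$. Averaging the first line of (10) over this subinterval gives

$$|U\sin(\chi-\gamma)|\le\frac{2c}{\bar rT}+c+K\bar rT\le K\sqrt c .$$

For small $c$, continuity keeps $\chi-\gamma$ within $K\sqrt c$ of one fixed multiple of $\pi$. An odd multiple would give $\dot\theta<0$ throughout, which is impossible. The multiple is therefore even, and $\dot\theta>0$.

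After shifting $\psi$ by a multiple of $2\pi$, all of (9) holds if $c$ and $\kappa_0$ are small. This contradicts Lemma 2. ∎

With a constant surge reference, the closed loop in [1, Theorem 1] reduces at its origin to

$$u_i=u_d,\qquad \chi_i=\gamma_p(\theta),\qquad \dot\theta=(U_1+U_2)/2. \tag{11}$$

**Corollary 1.** Let Assumptions 1–3 hold and let $V>V_*$. On every closed convex path of sufficiently small maximum curvature, no pair of motions satisfies (11) for all $t\ge0$.

*Proof:* By reflection we may take $\kappa\ge0$. Fix $k$ as in Lemma 1 and let $\kappa\le k$. Then eventually $|v_i|\le\bar v$, where $\bar v$ is independent of the path and the initial state. If also $\kappa(1+\bar v)\le\delta$, a later lap contradicts Lemma 2. ∎

**Remark 1.** A diagonal hull on a large circle, with a large lookahead distance, meets the curvature and lookahead conditions of [1]. For $V>u_d$, no solution of (1) can nevertheless remain at the origin of that closed loop, whatever the gains. The desired yaw rate in [1] contains $\dot v$, and hence $r$ itself. Solving for $r$ gives (5), where $C$ can vanish. The simulation in [1] has $V\approx u_d/3$ and lies outside this regime.

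**Remark 2.** The sign condition on $\kappa$ is needed. Let $u\equiv u_d$, let $r>0$ be small and constant, and start with $w=0$. Then $w=O(r)$ by (19) below, and $\dot\chi=O(r)$ by (5). The vessel exactly follows its own track, which is arbitrarily gentle and takes every direction.

## V. CONTROL SYSTEM

The constructions in this section show the limits of Theorem 1. They assert that certain motions exist, so they may use the model, the current and a chosen initial state.

### A. Attaining the Bound

**Theorem 2.** Let Assumptions 1–3 hold, fix $k>0$ with $k|\bar X|<Y_{\min}$, and consider paths with $|\kappa|\le k/2$.

(i) If $V<u_d+b/a$, every such path is traversed by a motion with $E=0$ and bounded $v$ and $r$.

(ii) For any $V$, there are $\bar v$ and $K$ such that, for all large $\bar r$, every such path is traversed by a motion with $u\equiv u_d$, $|v|\le\bar v$, $|r|\le\bar r$ and $E\le Ku_d/\bar r$.

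*Proof:* Part (i) is the nonsingular case familiar from [2], [3]. With $u\equiv1$ we have $C\ge a(1-V)+b>0$. Start on the path with $\chi=\gamma_p$, and set $\dot\theta=U$ and $r=(\kappa U^3-Yw)/C$. By (5), $\chi\equiv\gamma_p(\theta)$. Lemma 1 bounds $v$, and hence $r$.

For (ii), use proportional steering without sideslip compensation:

$$u\equiv1,\qquad \psi=\gamma_p(\theta)-\phi,\qquad \phi\triangleq e/\Delta, \tag{12}$$

where $0<\Delta\le2/(\pi k)$. Start from $\theta=e=v=0$. Then (10) becomes

$$\dot e=v\cos\phi-\sin\phi,\qquad (1-\kappa e)\dot\theta=\cos\phi+v\sin\phi .$$

Since $\dot e=\mp1$ at $\phi=\pm\pi/2$, we have $|\phi|<\pi/2$ throughout. Thus $|\kappa e|\le1/2$ and $|\dot\theta|\le2(1+|v|)$. Lemma 1 gives a bound $\bar v$ that is independent of $\Delta$, and then $|r|\le(k+1/\Delta)(1+\bar v)$.

To see that the vessel advances, note that

$$\cos\phi+v\sin\phi=\sec\phi-\Delta\tfrac{d}{dt}\ln\cos\phi .$$

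Integration gives $\theta(t)\ge\big(1-\pi k\Delta(1+\bar v)/2\big)t$. The choice $\Delta=2(1+\bar v)/\bar r$ proves (ii), with $E\le\pi\Delta/2$. ∎

Under the hypotheses of Theorem 1, with the sway bound from (ii), the least error on sufficiently gentle downstream turns thus has exact order $1/\bar r$. When $b=0$, part (i) shows that the threshold $V_*=u_d$ is sharp.

### B. Exact Barycenter Path Following

Let the hull be diagonal and let $u=1$. When $w=0$, the velocity components normal and tangential to the direction $\gamma$ are

$$f=-V\sin\gamma+u_r\sin(\psi-\gamma),\qquad g=V\cos\gamma+u_r\cos(\psi-\gamma). \tag{13}$$

Define

$$B\triangleq\frac{\partial f}{\partial\psi}=V\sin\psi\sin(\psi-\gamma)+u_r\cos(\psi-\gamma),\qquad A\triangleq B-mu_r\cos(\psi-\gamma).$$

**Lemma 3 (Staggered Headings).** Let $V>1$. There are smooth functions $\bar\psi_1(\gamma)$ and $\bar\psi_2(\gamma)$, with each $\bar\psi_i-\gamma$ being $2\pi$-periodic, such that the following holds at $\psi_i=\bar\psi_i(\gamma)$ for every $\gamma$:

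- $f_1+f_2=0$ and $g_1,g_2>0$;
- $A_i>0$ and $B_i>0$ for at least one $i$.

*Proof:* See Appendix B.3. ∎

**Theorem 3.** Let Assumptions 1–2 hold for a diagonal hull, and let $V>u_d$. For every path with sufficiently small $\kappa_{\max}\triangleq\sup|\kappa|$, there are two motions with $u_1\equiv u_2\equiv u_d$ whose barycenter stays exactly on the path. Both vessels have bounded sway and $|r_i|\le Ku_d\kappa_{\max}$. Their velocity components along the path tangent are bounded below by a positive constant.

*Proof:* Let $\mathbf n(\gamma)=[n_1,n_2]^T$ be a smooth periodic partition of unity subordinate to the open sets $\{\gamma:A_i>0,\ B_i>0\}$. Then $\bar A\triangleq\sum n_iA_i$ and $\bar B\triangleq\sum n_iB_i$ are positive.

Put $h(\psi)\triangleq\psi-V\sin\psi$. Then $h'=u_r$, $z=w+mh(\psi)$ and $\dot z=-w$. With $\gamma=\gamma_p(\theta)$, set

$$\zeta_i\triangleq z_i-mh(\bar\psi_i(\gamma)),\qquad \psi_i=\bar\psi_i(\gamma)+n_i(\gamma)\,\alpha,$$

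where the scalar $\alpha$ is to be chosen. Evaluate $j_i\triangleq mu_{r,i}n_i$ and $l_i\triangleq\cos(\psi_i-\gamma)$ at $\psi_i=\bar\psi_i$. Then $w_i=\zeta_i-j_i\alpha+O(\alpha^2)$.

The normal velocity of vessel $i$ is $f(\psi_i,\gamma)+w_i\cos(\psi_i-\gamma)$. The sum over both vessels is therefore

$$\bar A\alpha+\mathbf l^T\boldsymbol\zeta+O(\alpha^2+\|\boldsymbol\zeta\|^2).$$

For small $\boldsymbol\zeta$, the implicit function theorem gives a smooth $\alpha(\boldsymbol\zeta,\gamma)$, periodic in $\gamma$ and zero at $\boldsymbol\zeta=\mathbf 0$, that makes this sum vanish. Let $\dot\theta$ be the mean of the two tangential velocities, which equal $g_i+O(\|\boldsymbol\zeta\|)$. A barycenter that starts at $\mathbf p_p(\theta(0))$ then remains at $\mathbf p_p(\theta(t))$.

The remaining dynamics are

$$\dot{\boldsymbol\zeta}=\mathbf F(\gamma)\boldsymbol\zeta+O(\|\boldsymbol\zeta\|^2)+O(\kappa_{\max}),\qquad \mathbf F\triangleq-\mathbf I-\mathbf j\,\mathbf l^T/\bar A. \tag{14}$$

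Since $\mathbf l^T\mathbf j=\bar B-\bar A$, the eigenvalues of $\mathbf F$ are $-1$ and $-\bar B/\bar A<0$.

As usual for slowly varying systems [11], let $\mathbf S(\gamma)>0$ be the smooth periodic solution of $\mathbf F^T\mathbf S+\mathbf S\mathbf F=-\mathbf I$. For small $\boldsymbol\zeta$ and $\kappa_{\max}$,

$$\tfrac{d}{dt}\,\boldsymbol\zeta^T\mathbf S\boldsymbol\zeta\le-\tfrac12\|\boldsymbol\zeta\|^2+K\kappa_{\max}\|\boldsymbol\zeta\|.$$

The solution from $\boldsymbol\zeta(0)=\mathbf 0$ therefore continues along the whole path, with $\|\boldsymbol\zeta\|\le K\kappa_{\max}$. It follows that $w_i$, $\dot{\boldsymbol\zeta}$, $\dot\gamma$ and $r_i$ are all $O(\kappa_{\max})$. ∎

**Remark 3.** Theorem 3 addresses the barycenter task alone, as does [1, Theorem 1]. It shows that the failure in Corollary 1 comes from giving both vessels the same course. On a gentle downstream turn, Theorem 1 shows that the vessels must leave their lanes.

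## VI. CIRCULAR PATHS

We next ask how sharply a single vessel must turn to avoid the obstruction. Let the hull be diagonal and write $V=(1+\varepsilon)u_d$. Define

$$\ell\triangleq\frac{m_{11}u_d}{d_{22}},\qquad \kappa_*\triangleq\frac3\ell\sqrt{(3-m)\,\varepsilon}. \tag{15}$$

In our units, $\ell=m$. After reflection if necessary, a motion with $u\equiv1$ stays on a circle of curvature $\kappa>0$ exactly when $\dot\chi=\kappa U$. Equations (5) and (2b) then give

$$Cr=\kappa U^3+w,\qquad C\dot v=U^2\big(\kappa U(C-U^2)-w\big). \tag{16}$$

Let $\chi_0(\psi)\triangleq\psi-\arctan(\sin\psi)$, which is an increasing homeomorphism of $\mathbb R$. Let $\omega\triangleq v+\sin\psi$, and note that $|\chi-\chi_0(\psi)|\le|\omega|$.

**Lemma 4 (Sway on a Circle).** Let $0<\varepsilon\le1$. There is a continuous function $\vartheta(\psi,v)\in[a,1]$ such that $q\triangleq\vartheta\omega+a\varepsilon\sin\psi$ has the following properties along motions with $u\equiv1$ and $\dot\chi=\kappa U$.

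(a) If $\kappa>6\varepsilon$, the set $\{q\le-am\kappa/6\}$ is forward invariant.

(b) If $\kappa\le a/4$, the set $\{|q|\le13(\kappa+\varepsilon)\}$ is forward invariant and is reached by every motion defined on $[0,\infty)$.

(c) Let $\varepsilon,\kappa\to0$ along a sequence of motions that lie in the set in (b) on intervals $[t_0,t_1]$. Suppose that $\chi(t_1)-\chi(t_0)\ge1$, $v(t_1)\to0$, and $\psi(t_1)\to0$ modulo $2\pi$. Then

$$w(t_1)=-\tfrac13m\kappa\,(1+o(1))+O(\varepsilon). \tag{17}$$

If moreover $v(t_1)=0$ and $\sin\psi\le0$ on $[t_0,t_1]$, then $w(t_1)\ge-\frac13m\kappa(1+o(1))$.

*Proof:* See Appendix B.4. ∎

**Theorem 4.** Let Assumptions 1–2 hold for a diagonal hull. For each $\xi\in(0,1)$ there is $\varepsilon_0>0$ such that the following holds when $0<\varepsilon<\varepsilon_0$.

(i) If $0<\kappa\le(1-\xi)\kappa_*$, no motion with $u\equiv u_d$ stays on a circle of curvature $\kappa$ for all $t\ge0$.

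(ii) If $(1+\xi)\kappa_*\le\kappa<1/\ell$, such a motion exists, with bounded $v$ and $r$.

*Proof:* We have $C=v^2+aV(1-\cos\psi)-a\varepsilon$. On the set $\{C\le\varepsilon^2\}$, both $v$ and $\psi$ (modulo $2\pi$) are therefore $O(\sqrt\varepsilon)$. Whenever they have this size, $w=v+\psi+o(\sqrt\varepsilon)$, and completing the square gives

$$C=a\Big(\frac{w^2}{3-m}-\varepsilon\Big)+\frac{3-m}{2}\Big(\psi-\frac{2w}{3-m}\Big)^2+o(\varepsilon). \tag{18}$$

*Part (ii).* Start on the circle with $\chi=-\pi$ and $q=-am\kappa/6$. This is possible because $q$ takes every real value as $v$ varies at fixed $\chi$. For small $\varepsilon$, the initial point has $C>\varepsilon^2$, and $\kappa>6\varepsilon$. Solve (16) while $C>\varepsilon^2$. Lemma 1 bounds $v$, since $m\kappa<1$, so it suffices to show that $C$ never reaches $\varepsilon^2$.

Suppose that it does, at a first time $t_1$, along a sequence $\varepsilon\to0$. Then $q(t_1)=O(\sqrt\varepsilon)$, and Lemma 4(a) forces $\kappa=O(\sqrt\varepsilon)$. Lemma 4(b) and (c) now apply on $[0,t_1]$. Substituting (17) in (18) gives

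$$C(t_1)\ge a\big((1+\xi)^2-1\big)\varepsilon+o(\varepsilon)>\varepsilon^2,$$

a contradiction.

*Part (i).* Suppose that such motions exist along a sequence $\varepsilon\to0$. By Lemma 4(b), $\omega=O(\kappa+\varepsilon)$ on a sufficiently late lap. After shifting $\psi$ by a multiple of $2\pi$, let $\chi$ run from $-\pi/2$ to $\pi/2$ on an interval $[t_0,t_2]$ of that lap.

On this interval, $\chi_0(\psi)=\chi+o(1)$. Hence $\psi(t_0)$ tends to a point of $(-\pi,0)$, and $\psi(t_2)$ tends to a point of $(0,\pi)$. In particular, $C(t_0)>0$ and $v(t_0)>0>v(t_2)$. After passing to a subsequence, there are two cases.

*Case 1: $\kappa/\varepsilon\to\infty$.* Choose a time at which $\psi=-2m\kappa/(3(3-m))$. At this time $v=O(\sqrt\varepsilon)$, so (17) and (18) give

$$C\le a\big((1-\xi)^2-1\big)\varepsilon+o(\varepsilon)<0 .$$

Thus $C=0$ at an earlier time, where (17) again applies. It gives $\kappa U^3+w=\kappa(1-m/3+o(1))>0$, which contradicts the first equation in (16).

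*Case 2: $\kappa=O(\varepsilon)$.* Let $t_1$ be the first zero of $v$ after $t_0$. At $t_1$ we have $\psi=\chi\in[-\pi/2,\pi/2]$ and $\sin\psi=\omega=O(\varepsilon)$. Hence $C=-a\varepsilon+O(\varepsilon^2)<0$. Since $\dot v(t_1)\le0$, the second equation in (16) gives

$$w(t_1)\le\kappa(C-1)<-\kappa .$$

As $w(t_1)=V\sin\psi(t_1)$, it follows that $\chi(t_1)<0$. On $[t_0,t_1]$ we have $v\ge0$, and so $-\pi<\psi\le\chi<0$. The last claim of Lemma 4(c) now gives $w(t_1)\ge-\frac13m\kappa(1+o(1))$, a contradiction. ∎

## VII. CONCLUSION

Prescribing the surge speed over ground introduces a limit on the current that additional thrust cannot remove. Above $V_*$, gentle downstream turns at bounded sway cost an error of exact order $1/\bar r$. For diagonal hulls the threshold is exactly $u_d$, and there are two ways past it. The pair can give up the formation and keep its barycenter on the path. For a small excess current, a single vessel can instead follow a sufficiently tight circle.

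For $b\ne0$, Theorems 1 and 2 leave the range $u_d+b/a\le V\le V_*$ undecided. The minimum curvature of a followable circle is determined here only in the limit $V\downarrow u_d$.

## APPENDIX A

The body-fixed current $\boldsymbol\nu_c=[u_c,v_c,0]^T$ satisfies $\dot u_c=rv_c$ and $\dot v_c=-ru_c$. The rigid-body mass is the same in surge and sway. Substitution therefore gives

$$\mathbf M_{RB}\dot{\boldsymbol\nu}+\mathbf C_{RB}(\boldsymbol\nu)\boldsymbol\nu=\mathbf M_{RB}\dot{\boldsymbol\nu}_r+\mathbf C_{RB}(\boldsymbol\nu_r)\boldsymbol\nu_r,$$

so (1) can be written in relative velocities [10]. Solving its sway and yaw rows, as in [3, Eqs. (3)–(4)], gives

$$\dot w=\big((a-1)u_r+b\big)r+Y(u_r)\,w, \tag{19}$$

where, with $\Gamma\triangleq m_{22}m_{33}-m_{23}^2>0$,

$$a=\frac{m_{33}(m_{22}-m_{11})}{\Gamma},\qquad b=\frac{m_{23}d_{33}-m_{33}d_{23}}{\Gamma},$$

$$Y(u_r)=\frac{m_{23}(m_{22}-m_{11})u_r-m_{33}d_{22}+m_{23}d_{32}}{\Gamma}.$$

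Equation (2b) follows from $\dot v=\dot w-ru_c$.

The coefficient of $u_cr$ printed in [1, Appendix A] differs from this one in its added-mass terms. This appears to be a misprint, since the product $m_{23}m_{22}^A$ there does not have the dimension of the other terms. All results above, including Remark 1, refer to the matrix model (1), from which [1] starts.

## APPENDIX B

### B.1. Proof of Lemma 1

Let $G_i\triangleq z_i+\bar X\gamma$. Then $|G_i-v_i|\le K_0\triangleq\pi|\bar X|/2+aV$, and (4) gives $\dot G_i=Yw_i+\bar X\dot\gamma$.

Let $G\triangleq\max_i|G_i|$. Whenever $G>K_0+V$, the upper right derivative of $G$ is at most

$$-(G-K_0-V)+k|\bar X|\,(1+G+K_0).$$

Both claims follow from $k|\bar X|<1$. ∎

### B.2. Proof of Lemma 2

We may assume that $\bar v>V$. Put $\bar\beta\triangleq\arctan\bar v$ and define

$$W(\beta,\gamma)\triangleq\tan\beta+V\sin(\gamma-\beta),$$

$$Z(\beta,\gamma)\triangleq\tan\beta-\bar X(\gamma-\beta)+aV\sin(\gamma-\beta).$$

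The partial derivative of $Z$ is

$$Z_\beta=\tan^2\beta+a\big(1-V\cos(\gamma-\beta)\big)+b .$$

Suppose that a motion satisfies (9). Then $z$ is bounded independently of $\delta\le 1$, and (4) gives

$$z=Z(\beta,\gamma)+O(\delta),\qquad \dot z=Y\,W(\beta,\gamma)+O(\delta),$$

where $Y\le-1/2$ for small $\delta$. Two rules follow. Each holds for a fixed compact set once $\delta$ is small enough.

*Exit rule.* The point $(\beta,\gamma)$ cannot remain in a compact set on which $W$ has one strict sign while $\gamma$ increases by a fixed amount. Such an increase takes a time of order at least $1/\delta$, during which $\dot z$ would have one sign and be bounded away from zero.

*Barrier rule.* Let $\beta_0$ be a $C^1$ function on a compact interval $I$. Suppose that $Z_\beta W<0$ on the strip $\gamma\in I$, $|\beta-\beta_0(\gamma)|\le\rho$. Then the motion cannot cross the strip from its upper edge to its lower edge. To see this, consider

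$$\operatorname{sign}(Z_\beta)\,\big[z-Z(\beta_0(\gamma),\gamma)\big].$$

This quantity is positive on the upper edge and negative on the lower edge. Inside the strip, its time derivative is $|YW|+O(\delta)>0$.

We now construct two barriers.

*First barrier.* For $\gamma\in[-\pi/2,0]$, let $\beta^+(\gamma)\triangleq\gamma-\Psi(\gamma)$, which is positive. On its graph, with $\psi=\Psi(\gamma)\in(-\pi,-\psi_0]$, we have $W=0$ and

$$W_\beta=V^2\sin^2\psi+1-V\cos\psi>0,\qquad Z_\beta=V^2\sin^2\psi+a(1-V\cos\psi)+b .$$

The last expression is concave in $\cos\psi\in[-1,1/V]$. Its endpoint values are $a(1+V)+b$ and $V^2-1+b$, which are positive by Assumption 3 and (8). Hence $Z_\beta>0$ on the graph. Moreover, $W(\beta,-\pi/2)=\tan\beta-V\cos\beta$ is negative for all $\beta\in(-\pi/2,\beta^+(-\pi/2))$.

*Second barrier.* By (8), we can choose $s$ with $1+\max(b,0)/a<s<\sqrt V$. Let $\gamma_2\triangleq\arccos(s/V)$. For $0<\gamma\le\gamma_2$,

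$$W(0,\gamma)=V\sin\gamma>0,\qquad Z_\beta(0,\gamma)\le a(1-s)+b<0 .$$

For $0\le\beta<\pi/2$ we also have

$$\frac{W(\beta,\gamma_2)}{\cos\beta}=\sqrt{V^2-s^2}-\tan\beta\,(s-\sec\beta)>0 .$$

This is clear if $\sec\beta\ge s$. Otherwise the subtracted term is less than $s\sqrt{s^2-1}$, which is less than $\sqrt{V^2-s^2}$ because $s^2<V$.

*Conclusion.* Choose $\gamma_1\in(0,\gamma_2)$ so small that $\beta^+$, $W_\beta$ and $Z_\beta$ remain positive on the graph over $[-\pi/2,\gamma_1]$. By compactness, we can choose a small $\rho>0$ with $4\rho\le\beta^+(\gamma_1)$ and $\rho<\gamma_2-\gamma_1$, and then a small $\rho'>0$, such that:

1. $W<0$ for $-\pi/2\le\gamma\le-\pi/2+\rho'$ and $-\bar\beta\le\beta\le\beta^+-\rho$;
2. $W<0<Z_\beta$ for $-\pi/2\le\gamma\le\gamma_1$ and $\beta^+-3\rho\le\beta\le\beta^+-\rho$;
3. $Z_\beta<0<W$ for $\gamma_1\le\gamma\le\gamma_2$ and $|\beta|\le\rho$;
4. $W>0$ for $\gamma_2-\rho\le\gamma\le\gamma_2$ and $-\rho\le\beta\le\bar\beta$.

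Take $\delta$ small enough for these four sets, and recall that $\gamma$ is nondecreasing. By item 1 and the exit rule, $\beta>\beta^+-\rho$ at some time with $\gamma\le-\pi/2+\rho'$. By item 2 and the barrier rule, $\beta>\beta^+-3\rho\ge\rho$ when $\gamma$ reaches $\gamma_1$. By item 3 and the barrier rule, $\beta>-\rho$ from then until $\gamma$ reaches $\gamma_2$. Item 4 now contradicts the exit rule. ∎

### B.3. Proof of Lemma 3

Consider the branch $\psi=\Psi(\gamma)$ for $\gamma\in[-\pi,0]$. On it, $f=0$, $g>0$, $u_r\ge0$ and $\psi-\gamma=\arctan(V\sin\psi)$. The two terms of $B$ are nonnegative and are not both zero, so $A,B>0$. These inequalities persist for small $\gamma>0$.

Under $(\psi,\gamma)\mapsto(-\psi,-\gamma)$, the function $f$ is odd and $g,A,B$ are even. The mirror branch $\Psi^*(\gamma)\triangleq-\Psi(-\gamma)$ therefore has the same properties. It remains to move each vessel from $\Psi$ to $\Psi^*$.

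At $\gamma=0$,

$$f=(1-V\cos\psi)\sin\psi,\qquad B=V+\cos\psi-2V\cos^2\psi,\qquad g=B+V\cos^2\psi .$$

The zeros of $B$ are simple and lie at $\pm\psi_a$ and $\pm\psi_b$, where $0<\psi_a<\psi_0<\pi/2<\psi_b<\pi$. On $(-\psi_b,-\psi_a)$, the function $f$ increases from $-M_b$ to $M_a$. Here $M_a=\max_{|\psi|\le\psi_0}|f|$, and $M_b\ge|f(\psi_a-\pi)|>M_a$. The function $g$ is concave in $\cos\psi$ and is positive at $\psi=0$ and $\psi=\psi_b$. It is therefore positive on $[-\psi_b,\psi_b]$.

For small $\gamma<0$, these critical points of $f$ persist. Let $J_\gamma$ be the open interval between those near $-\psi_b$ and $-\psi_a$. Put $g_a\triangleq g(\psi_a,0)>0$. Since $\partial f/\partial\gamma=-g$,

$$f(J_\gamma,\gamma)=\big(-M_b+O(\gamma),\ M_a+g_a|\gamma|+O(\gamma^2)\big).$$

For $\psi_1\in[\Psi(\gamma),\Psi^*(\gamma)]$, the same expansion gives

$$-M_a+O(\gamma)\le-f(\psi_1,\gamma)\le M_a-g_a|\gamma|+O(\gamma^2).$$

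Hence $f(\psi_2,\gamma)=-f(\psi_1,\gamma)$ has a unique solution $\psi_2\in J_\gamma$. It is smooth in $(\psi_1,\gamma)$, because $B_2>0$. For small $|\gamma|$, we also have $g_1,g_2>0$ and

$$A_2=aB_2+mV\sin\psi_2\sin(\psi_2-\gamma)>0 .$$

When $\psi_1$ equals $\Psi(\gamma)$ or $\Psi^*(\gamma)$, the solution is $\psi_2=\Psi(\gamma)$.

Fix a small $\gamma_*>0$ and define the headings as follows.

- On $[-\pi,-2\gamma_*]$, let $\bar\psi_1=\bar\psi_2=\Psi$.
- On $[-2\gamma_*,-\gamma_*]$, let $\bar\psi_1$ be a smooth convex combination of $\Psi$ and $\Psi^*$, equal to $\Psi$ near the left end and to $\Psi^*$ near the right end. Let $\bar\psi_2$ be the solution found above.
- On $[-\gamma_*,0]$, let $\bar\psi_1=\Psi^*$ and $\bar\psi_2=\Psi$.
- On $[0,\pi]$, let $\bar\psi_1(\gamma)=-\bar\psi_2(-\gamma)$ and $\bar\psi_2(\gamma)=-\bar\psi_1(-\gamma)$.

The pieces join smoothly. The extension of $\bar\psi_i-\gamma$ by periodicity is also smooth, because $\Psi^*(\gamma)=\Psi(\gamma-2\pi)+2\pi$. ∎

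### B.4. Proof of Lemma 4

Define $H$ by $H(\chi_0(\psi))=\psi-\sin\psi$. Since

$$\chi_0'(\psi)=\frac{(1-\cos\psi)(2+\cos\psi)}{2-\cos^2\psi},$$

the function $H$ is $C^1$, with

$$H'(\chi_0(\psi))=\frac{2-\cos^2\psi}{2+\cos\psi}\in[\tfrac13,2],\qquad H'(0)=\tfrac13 .$$

Set $q\triangleq z-mH(\chi)$. By (3),

$$q=\omega-m\big[H(\chi)-H(\chi_0(\psi))\big]+a\varepsilon\sin\psi .$$

The bracket equals $\vartheta_1\vartheta_2\,\omega$. Here $\vartheta_1$ is the mean of $H'$ between $\chi_0(\psi)$ and $\chi$, and $\vartheta_2$ is the mean of $1/(1+x^2)$ between $-\sin\psi$ and $v$. Thus $q$ has the stated form, with $\vartheta\triangleq1-m\vartheta_1\vartheta_2\le1$. This function is continuous and periodic in $\psi$, and $\vartheta(0,0)=1-m/3$.

To prove $\vartheta\ge a$, move along the curve of constant $\chi$ to the point where $\omega=0$. Along this curve,

$$-\frac{d\omega}{d\psi}=1+v^2-\cos\psi\ \ge\ \frac{d(\psi-\sin\psi)}{d\psi}\ \ge\ 0 .$$

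The bracket is the change in $\psi-\sin\psi$ between the two endpoints, so its modulus is at most $|\omega|$. Hence $\vartheta_1\vartheta_2\le1$ when $\omega\ne0$, and by continuity also when $\omega=0$.

Put $\lambda\triangleq1-a/\vartheta\in[0,m]$. From $w=\omega+\varepsilon\sin\psi$ and (4), we obtain the exact equations

$$w=\frac q\vartheta+\lambda\varepsilon\sin\psi,\qquad \dot q=-\frac q\vartheta-\lambda\varepsilon\sin\psi-m\kappa UH'(\chi). \tag{20}$$

(a) At $q=-am\kappa/6$, equation (20) gives $\dot q\le m(\varepsilon-\kappa/6)<0$.

(b) We have $U\le2+|\omega|\le3+|q|/a$. For $\kappa\le a/4$ and $q\ne0$, it follows that

$$\tfrac{d}{dt}|q|\le-\tfrac12|q|+\varepsilon+6\kappa,$$

which proves the claim.

(c) Let $\Phi(t)\triangleq\exp\big(-\int_t^{t_1}\vartheta^{-1}\big)$, so that $\Phi(t)\le\exp(t-t_1)$. By (20),

$$q(t_1)=\Phi(t_0)q(t_0)-\varepsilon\int_{t_0}^{t_1}\Phi\lambda\sin\psi\,dt-m\kappa\int_{t_0}^{t_1}\Phi\,UH'(\chi)\,dt .$$

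Since $U$ is bounded, $t_1-t_0\ge1/(K\kappa)$, and the first term is $o(\kappa)$. The second term is $O(\varepsilon)$, and it is nonnegative if $\sin\psi\le0$.

For the third term, fix $T>0$. On $[t_1-T,t_1]$, we have $\omega\to0$ and $\chi\to0$ modulo $2\pi$, uniformly. Since $\chi_0$ is a homeomorphism, $\psi\to0$ modulo $2\pi$ and $v\to0$ there as well. By dominated convergence, the last integral tends to $\vartheta(0,0)/3$. The first equation in (20) now gives (17).

Under the two additional hypotheses, $\sin\psi(t_1)=w(t_1)/V$. The same calculation then gives

$$(1-\lambda\varepsilon/V)\,w(t_1)\ge-\tfrac13m\kappa(1+o(1)),$$

which proves the last claim. ∎
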